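\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}
\newcommand{\Lip}{\operatorname{Lip}}

\title{On the Order of the Nash Gap in Discrete Approximations to Strongly Concave Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a player can gain by deviating when an equilibrium of the semi-Lagrangian discretization of a discounted $N$-player differential game is used in continuous time. The known bound is of first order in the time step $h$. We assume bounded Lipschitz data, dynamics affine and payoff strongly concave in the player's own control, bounded mixed derivatives, and uniformly Lipschitz discrete feedbacks. If the discrete value function is bounded in $C^{1,\alpha}$ and the equilibrium flow expands at a rate below the discount rate, every measurable deviation gains at most $O(h^{2/(2-\alpha)})$. This order is optimal, and it equals two for $\alpha=1$. For $C^{1,1}$ data, interior controls and a surjective control matrix, order two holds with no assumption on the value function. For the fully discrete scheme with $C^{1,1}$ data on uniform meshes of size $k$ we obtain $O(h^2+k^2)$, either under a $C^{2,1}$ bound on the computed values, or for nondegenerate scalar games with uniformly interior controls.
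\end{abstract}

\section{Introduction}

Markovian Nash equilibria of differential games \cite{Basar}, \cite{Dockner} are described by a system of Hamilton-Jacobi-Bellman equations that can seldom be solved in closed form. A common practice is to discretize the dynamics by Euler's method, solve the resulting discrete game, and use its feedback strategies in the original model. The quality of these strategies is measured by their \emph{Nash gap}, the largest amount that a player can gain by a unilateral deviation in continuous time.

The closest earlier work is that of de Frutos, Gat\'on and Novo \cite{FGN}. They consider discrete equilibria with a Lipschitz constant independent of the time step $h$. They prove that deviations with the same Lipschitz constant gain $o(1)$, and that they gain $O(h)$ if the discount rate $\rho$ exceeds a Lipschitz constant of the closed-loop dynamics \cite[Theorems 3 and 4]{FGN}. For the fully discrete scheme with mesh size $k$ they state the bound $O(h+k)$ \cite[Theorem 7]{FGN}. We know of no better order for nonlinear games. The related estimates for value functions in optimal control \cite{CDI}, \cite{Bardi}, \cite{FN1}, \cite{FN2}, \cite{Alla} and for differential inclusions \cite{Sandberg} are at most of first order. Averboukh \cite{Averboukh} also builds approximate equilibria from an auxiliary game, but in strategies with memory and a public signal.

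The aim of the present paper is to go beyond first order. This is impossible under the hypotheses of \cite{FGN} alone (Remark~\ref{rem:first}). We add that the dynamics are affine and the payoff strongly concave in the player's own control, with bounded mixed derivatives, as in both model problems of \cite{FGN}. We keep the Lipschitz hypothesis on the discrete equilibrium, but we allow all measurable deviations and every $\rho>0$. Let $\lambda$ bound the exponential rate at which equilibrium trajectories separate. If $\lambda<\rho$, the results are as follows.
\begin{itemize}
\item The gap is $O(h^{2/(2-\alpha)})$ if the player's discrete value function is bounded in $C^{1,\alpha}$ (Theorem~\ref{th:main}). Control constraints may be active, and the feedbacks need not be differentiable.
\item For $C^{1,1}$ data, the gap is $O(h^2)$ with no hypothesis on the value function if the player's control is interior and its matrix in the dynamics is uniformly surjective (Theorem~\ref{th:rank}).
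\item For $C^{1,1}$ data, the fully discrete gap is $O(h^2+k^2/(h+k))$ if the computed values interpolate a function bounded in $C^{1,1}$. On uniform meshes it is $O(h^2+k^2)$ under a $C^{2,1}$ bound (Theorem~\ref{th:fully}). No bound on the values is needed in nondegenerate scalar games with uniformly interior controls (Theorem~\ref{th:scalar}).
\end{itemize}
If $\alpha\lambda>\rho$, the number $\alpha$ in the exponent is replaced by $\rho/\lambda$, so the order is still larger than one. The exponent of Theorem~\ref{th:main} is optimal in both regimes. We also show that, without some regularity of the computed values, the fully discrete gap can be of order $\sqrt k$ with $h=k/3$. Thus \cite[Theorem 7]{FGN} needs an additional hypothesis.

For one player and a smooth value function, it is classical that an error $O(h)$ in the feedback costs only $O(h^2)$. That argument does not carry over to our setting. The errors of the opponents change a player's payoff at first order, and we assume neither that the differential game has an equilibrium nor that the discrete equilibria converge. Instead we average the discrete value function over an Euler step. This gives an exact formula for the continuous payoff, which may be seen as a nonsmooth version of the modified equations of backward error analysis \cite{HLW}. The discretization error appears in it as $h$ times a path integral, and an estimate of Young's type \cite{Young} shows that this integral is H\"older continuous in the path. We conclude by the familiar principle that a maximizer with quadratic growth is stable under such perturbations, see \cite[Section 4.4]{BS}.

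Section 2 fixes the hypotheses and the notation. Section 3 treats the discretization in time and Section 4 the fully discrete scheme. Section 5 contains the lower bounds, and Section 6 some final comments.

\section{Model problem and preliminaries}

The state belongs to a convex set $X\subset\R^d$, which is open in Section 3 and a compact polyhedron in Section 4. Player $j$ has a compact control set $\U_j\subset\R^{m_j}$. The payoff of player $i$, to be maximized, and the dynamics are
\begin{equation}\label{game}
W_i(u_i,u_{-i},x_0)=\int_0^\infty e^{-\rho t}f_i(x,u_i,u_{-i})\,dt,\qquad
\dot x=g(x,u_i,u_{-i}),\quad x(0)=x_0,
\end{equation}
where $\rho>0$ and $u_{-i}$ collects the controls of the other players. We take $0<h\le\min\{1,1/(2\rho)\}$ and put $\beta=1-\rho h$. As in \cite{FGN}, trajectories and Euler steps $x+hg(x,u_i,u_{-i})$ that start in $X$ are assumed to remain in $X$.

Each result concerns one player $i$, fixed from now on. Hypotheses H1 and H2 are assumed throughout, and H3 only where stated.
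\begin{enumerate}
\item[H1] The functions $g$ and $f_i$ are bounded and Lipschitz.
\item[H2] The set $\U_i$ is convex, and $g=g_0(x,u_{-i})+B(x,u_{-i})u_i$ with $B$ bounded and Lipschitz. There is $\kappa>0$ such that $f_i+\kappa|u_i|^2$ is concave in $u_i$. There is $M$ such that $f_i(x,u_i,u_{-i})-f_i(x,u_i',u_{-i})$ is Lipschitz in $(x,u_{-i})$ with constant $M|u_i-u_i'|$.
\item[H3] All the sets $\U_j$ are convex, and $g$ and $f_i$ have bounded Lipschitz first derivatives.
\end{enumerate}
Hypothesis H1 gathers the standing assumptions of \cite{FGN}. The last condition in H2 follows from H3. It also holds if $u_i$ enters $f_i$ through a separate term. The pollution and Lanchester games of \cite[Section 5]{FGN} satisfy H1 and H2 on bounded sets of states and controls.

\begin{definition}
A profile $\phi=(\phi_1,\dots,\phi_N)$, $\phi_j:X\to\U_j$, is a discrete-time equilibrium if for each player $j$ there is a bounded function $V_{j,h}$ such that, for all $x\in X$,
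\begin{equation}\label{bellman}
V_{j,h}(x)=\max_{u\in\U_j}\bigl\{hf_j(x,u,\phi_{-j}(x))+\beta V_{j,h}\bigl(x+hg(x,u,\phi_{-j}(x))\bigr)\bigr\},
\end{equation}
and $\phi_j(x)$ attains the maximum.
\end{definition}

These are the Bellman equations of \cite[Theorem 2]{FGN}. All the equilibria considered below are assumed to satisfy
\begin{equation}\label{lip}
|\phi_j(x)-\phi_j(y)|\le L_s|x-y|,\qquad j=1,\dots,N.
\end{equation}

\begin{definition}
The Nash gap of player $i$ is
$$
\epsilon_i(\phi)=\sup_{x_0\in X}\ \sup_{u}\ \bigl\{W_i(u,\phi_{-i},x_0)-W_i(\phi_i,\phi_{-i},x_0)\bigr\},
$$
where $u:[0,\infty)\to\U_i$ is measurable and the opponents play $\phi_{-i}(x(t))$.
\end{definition}

Every admissible feedback deviation, Lipschitz or not, generates such a control. Hence $\phi$ is an $\epsilon$-Nash equilibrium from every initial state, with $\epsilon=\max_i\epsilon_i(\phi)$.

Given $\phi$, we write $B(x)=B(x,\phi_{-i}(x))$ and
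\begin{align*}
F(x,u)&=f_i(x,u,\phi_{-i}(x)),& \bF(x)&=F(x,\phi_i(x)),\\
G(x,u)&=g(x,u,\phi_{-i}(x)),& \bG(x)&=G(x,\phi_i(x)).
\end{align*}
We put $Tx=x+h\bG(x)$ and $L=\Lip(\bG)$. The change in the Hamiltonian caused by a deviation is
$$
D(x,u,p)=F(x,u)-\bF(x)+p\cdot B(x)(u-\phi_i(x)).
$$
It is affine in $p$, and
\begin{equation}\label{Dlip}
|D(x,u,p)-D(x,u,p')|\le C|p-p'|\,|u-\phi_i(x)|.
\end{equation}
Under H3 the function $b(x)=\nabla_uF(x,\phi_i(x))$ is bounded and Lipschitz, and H2 gives
\begin{equation}\label{Dconc}
D(x,u,p)\le\bigl(b(x)+B(x)^Tp\bigr)\cdot(u-\phi_i(x))-\kappa|u-\phi_i(x)|^2.
\end{equation}

Let $\Phi_t$ be the flow of $\bG$, and let $K\ge1$ and $\lambda\ge0$ be such that
\begin{equation}\label{flow}
|\Phi_tx-\Phi_ty|\le Ke^{\lambda t}|x-y|,\qquad t\ge0.
\end{equation}
This is not a restriction, since $K=1$ and $\lambda=L$ always work. For a contracting flow one can take $\lambda=0$. For $\alpha\in(0,1]$ we define
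\begin{equation}\label{gamma}
\gamma=\min\{\alpha,\rho/\lambda\}\quad\hbox{if }\alpha\lambda\ne\rho,
\end{equation}
with $\rho/0=\infty$. If $\alpha\lambda=\rho$, then $\gamma$ is any fixed number in $(0,\alpha)$.

The norm $\|\cdot\|_{0,\alpha}$ is the supremum norm plus the $\alpha$-H\"older seminorm, and $\|v\|_{l,\alpha}=\sup|v|+\|\nabla v\|_{l-1,\alpha}$ for $l=1,2$. In Sections 2--4, constants $C$ and $O(\cdot)$ may depend on the data, on $L_s,K,\lambda,\alpha,\gamma$, and on the bounds $\Lambda,\sigma$ that appear in the statements. They do not depend otherwise on $\phi$, nor on $h$, $k$, the initial state or the deviation.

\section{Discrete-time approximation analysis}

We begin with the exact formula for the payoff. The three propositions of this section use only \eqref{lip} and \eqref{flow}, not the equilibrium property, and they hold for both kinds of sets $X$. Given a $C^1$ function $v$, let $x_\theta=x+\theta h\bG(x)$ and define
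\begin{equation}\label{defs}
\begin{gathered}
\tilde v(x)=\beta\int_0^1v(x_\theta)\,d\theta,\qquad
p(x)=\beta\int_0^1\nabla v(x_\theta)\,d\theta,\\
q(x)=\beta\int_0^1\theta\,\nabla v(x_\theta)\,d\theta,\qquad
a=\rho v-(p-q)\cdot\bG,\qquad r=\bF+\frac{\beta\,v\circ T-v}{h}.
\end{gathered}
\end{equation}

\begin{proposition}\label{pr:identity}
We have $r=\bF+p\cdot\bG-\rho v$. Along any solution of $\dot x=G(x,u(t))$, for almost every $t$,
\begin{equation}\label{identity}
F(x,u)+\frac{d}{dt}\tilde v(x)-\rho\tilde v(x)
=D(x,u,p(x))+r(x)+\rho h\,a(x)+h\,q(x)\cdot\frac{d}{dt}\bG(x).
\end{equation}
\end{proposition}

\begin{proof}
We have $v(x_\theta)-v(x)=h\int_0^\theta\nabla v(x_s)\cdot\bG(x)\,ds$. For $\theta=1$ this gives $\beta(v\circ T-v)=hp\cdot\bG$, and hence the formula for $r$. Integration in $\theta$ gives $\tilde v=\beta v+h(p-q)\cdot\bG$, that is, $v-\tilde v=ha$.

The functions $x(t)$ and $\bG(x(t))$ are Lipschitz. At the times when both are differentiable, differentiation under the integral sign yields
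$$
\frac{d}{dt}\tilde v(x)=p(x)\cdot G(x,u)+h\,q(x)\cdot\frac{d}{dt}\bG(x).
$$
Finally, $F+p\cdot G-\rho\tilde v=D+(\bF+p\cdot\bG-\rho v)+\rho(v-\tilde v)$.
\end{proof}

The last two terms of \eqref{identity} are of size $h$. The next proposition shows that a deviation can change their integral only slightly, unless it pays a quadratic price. For bounded continuous functions $A:X\to\R$ and $Q:X\to\R^d$, and a trajectory $x(\cdot)$, put
$$
\mathcal I[x]=\int_0^\infty e^{-\rho t}\Bigl(A(x)+Q(x)\cdot\frac{d}{dt}\bG(x)\Bigr)dt.
$$

\begin{proposition}\label{pr:stability}
Let $\eta,\nu\ge0$ be such that $\|Q\|_{0,\alpha}\le\eta$ and
$$
|A(x)-A(x')|\le\eta\min\{1,|x-x'|\}^\alpha+\nu,\qquad x,x'\in X.
$$
Let $\dot x=G(x,u(t))$, $y(t)=\Phi_tx(0)$ and $\omega(t)=|u(t)-\phi_i(x(t))|$. Then
$$
\mathcal I[x]-\mathcal I[y]\le\frac\kappa4\int_0^\infty e^{-\rho t}\omega^2\,dt+C\bigl(\eta^{2/(2-\gamma)}+\nu\bigr).
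$$
\end{proposition}

\begin{proof}
For integers $n\ge0$ let $E_n=\int_n^{n+1}\omega\,dt$ and $\delta_n=\min\{1,\max_{[n,n+1]}|x-y|\}$.

We first show that the interval $[n,n+1]$ contributes at most
\begin{equation}\label{window}
Ce^{-\rho n}(\eta\delta_n^\alpha+\nu)
\end{equation}
to $\mathcal I[x]-\mathcal I[y]$. We may suppose that $\delta=\delta_n>0$. The bound is clear for the terms $A(x)-A(y)$ and $(Q(x)-Q(y))\cdot\frac{d}{dt}\bG(x)$. What remains is $e^{-\rho n}\int_n^{n+1}c\cdot\dot w\,dt$, where
$$
c(t)=e^{-\rho(t-n)}Q(y(t)),\qquad w(t)=\bG(x(t))-\bG(y(t)).
$$
On $[n,n+1]$ we have $|w|\le C\delta$, $|\dot w|\le C$ and $\|c\|_{0,\alpha}\le C\eta$. Extend $c$ by constants and mollify it at scale $\delta$. The result $c_\delta$ satisfies $|c_\delta|\le C\eta$, $|c-c_\delta|\le C\eta\delta^\alpha$ and $|\dot c_\delta|\le C\eta\delta^{\alpha-1}$. Therefore
$$
\int_n^{n+1}c\cdot\dot w=\int_n^{n+1}(c-c_\delta)\cdot\dot w+\bigl[c_\delta\cdot w\bigr]_n^{n+1}-\int_n^{n+1}\dot c_\delta\cdot w\le C\eta\delta^\alpha,
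$$
which proves \eqref{window}.

Next we bound $\delta_n$. Since $|\dot x-\bG(x)|\le C\omega$, Gronwall's lemma gives $|x(t)-\Phi_{t-j}x(j)|\le CE_j$ on $[j,j+1]$. For $t\in[n,n+1]$,
$$
x(t)-y(t)=x(t)-\Phi_{t-n}x(n)+\sum_{j=0}^{n-1}\bigl(\Phi_{t-j-1}x(j+1)-\Phi_{t-j-1}\Phi_1x(j)\bigr).
$$
By \eqref{flow} its norm is at most $C\sum_{j\le n}e^{\lambda(n-j)}E_j$. The function $s\mapsto\min\{1,s\}^\alpha$ is subadditive, so
$$
\sum_{n\ge0}e^{-\rho n}\delta_n^\alpha\le C\sum_{j\ge0}e^{-\rho j}S(E_j),\qquad
S(E)=\sum_{l\ge0}e^{-\rho l}\min\{1,e^{\lambda l}E\}^\alpha.
$$

We claim that $S(E)\le CE^\gamma$. If $\gamma\lambda<\rho$, this follows from $\min\{1,s\}^\alpha\le s^\gamma$. Otherwise $\gamma=\rho/\lambda<\alpha$. The claim is then trivial for $E=0$ and $E\ge1$. For $0<E<1$ we split the sum at $l_0=\lambda^{-1}\log(1/E)$. Both parts are geometric sums bounded by $Ce^{-\rho l_0}=CE^\gamma$.

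We have shown that $\mathcal I[x]-\mathcal I[y]\le C\nu+C\eta\sum_je^{-\rho j}E_j^\gamma$. To finish, we use
$$
C\eta E_j^\gamma\le\frac\kappa4e^{-\rho}E_j^2+C'\eta^{2/(2-\gamma)},\qquad
e^{-\rho(j+1)}E_j^2\le\int_j^{j+1}e^{-\rho t}\omega^2\,dt,
$$
and sum over $j$.
\end{proof}

Together, the two propositions give an approximate verification result.

\begin{proposition}\label{pr:verification}
Let $\|v\|_{1,\alpha}\le\Lambda$, and let $p$ and $r$ be given by \eqref{defs}. Suppose that, for some $\eta,\nu\ge0$, all $x,x'\in X$ and all $u\in\U_i$,
\begin{align}
|r(x)-r(x')|&\le\eta\min\{1,|x-x'|\}^\alpha+\nu,\label{condr}\\
D(x,u,p(x))&\le\nu-\frac\kappa4|u-\phi_i(x)|^2.\label{condD}
\end{align}
Then $\epsilon_i(\phi)\le C\bigl((h+\eta)^{2/(2-\gamma)}+\nu\bigr)$.
\end{proposition}

\begin{proof}
Take $A=r+\rho ha$ and $Q=hq$. Multiplying \eqref{identity} by $e^{-\rho t}$ and integrating, we get
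$$
W_i(u,\phi_{-i},x_0)=\tilde v(x_0)+\int_0^\infty e^{-\rho t}D(x,u,p(x))\,dt+\mathcal I[x].
$$
In particular $W_i(\phi_i,\phi_{-i},x_0)=\tilde v(x_0)+\mathcal I[y]$. Since $\|a\|_{0,\alpha}+\|q\|_{0,\alpha}\le C$, Proposition~\ref{pr:stability} applies with $\eta+Ch$ in place of $\eta$. When we subtract, its quadratic term is cancelled by \eqref{condD}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume H1 and H2. Let $\phi$ be a discrete-time equilibrium satisfying \eqref{lip} and \eqref{flow}, and suppose that $\|V_{i,h}\|_{1,\alpha}\le\Lambda$ for some $\alpha\in(0,1]$. Then, with $\gamma$ as in \eqref{gamma},
$$
\epsilon_i(\phi)\le Ch^{2/(2-\gamma)}.
$$
In particular, $\epsilon_i(\phi)\le Ch^2$ if $\alpha=1$ and $\lambda<\rho$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{pr:verification} to $v=V_{i,h}$. By \eqref{bellman}, $r=0$. We shall prove \eqref{condD} with $\nu=Ch^{1+\alpha}$. This is enough, because $1+\alpha\ge2/(2-\alpha)\ge2/(2-\gamma)$.

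Let $u_s=\phi_i(x)+s(u-\phi_i(x))$ for $0<s<1$. By H2,
$$
F(x,u_s)-\bF(x)\ge s\bigl(F(x,u)-\bF(x)\bigr)+\kappa s(1-s)|u-\phi_i(x)|^2.
$$
We compare $u_s$ with $\phi_i(x)$ in \eqref{bellman}, divide by $hs$ and let $s\to0$. This gives
\begin{equation}\label{foc}
D(x,u,\beta\nabla v(Tx))\le-\kappa|u-\phi_i(x)|^2.
\end{equation}

Differentiating $v=h\bF+\beta\,v\circ T$, we find that almost everywhere
\begin{equation}\label{adjoint}
\nabla v(x)=h\nabla\bF(x)+\beta\bigl(I+h\bG'(x)\bigr)^T\nabla v(Tx).
\end{equation}
Hence $|\nabla v(Tx)-\nabla v(x)|\le Ch$, and by continuity this holds for all $x$. With \eqref{Dlip} and \eqref{foc} we obtain
\begin{equation}\label{foc2}
D(z,u,\beta\nabla v(z))\le Ch|u-\phi_i(z)|-\kappa|u-\phi_i(z)|^2,\qquad z\in X.
\end{equation}

Now fix $x$ and $\theta\in[0,1]$. Put $z=x_\theta$, $P=\beta\nabla v(z)$ and $w=\phi_i(z)$. Then $|w-\phi_i(x)|\le Ch$ and $|P-\beta\nabla v(Tx)|\le Ch^\alpha$, so \eqref{Dlip} and \eqref{foc} give
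$$
D(x,w,P)\le Ch^{1+\alpha}.
$$
On the other hand, the Lipschitz conditions in H2 and \eqref{foc2} give
\begin{align*}
D(x,u,P)-D(x,w,P)&=F(x,u)-F(x,w)+P\cdot B(x)(u-w)\\
&\le D(z,u,P)+Ch|u-w|\\
&\le Ch^2-\frac\kappa2|u-w|^2\le C'h^2-\frac\kappa4|u-\phi_i(x)|^2.
\end{align*}
We add the two bounds and integrate in $\theta$. Since $D$ is affine in its last argument, \eqref{condD} follows.
\end{proof}

In the next theorem nothing is assumed about the value function. Its rank condition holds, for example, when the state is scalar and $|B|$ is bounded away from zero.

\begin{theorem}\label{th:rank}
Assume H1--H3 and $BB^T\ge\sigma^2I$ for some $\sigma>0$. Let $\phi$ be a discrete-time equilibrium satisfying \eqref{lip} and \eqref{flow}, with $hL\le1/2$ and $\phi_i(x)$ in the interior of $\U_i$ for all $x$. Then $\epsilon_i(\phi)\le Ch^{2/(2-\gamma)}$, where $\gamma$ corresponds to $\alpha=1$. In particular, $\epsilon_i(\phi)\le Ch^2$ if $\lambda<\rho$.
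\end{theorem}

\begin{proof}
The function $V=V_{i,h}=h\sum_{n\ge0}\beta^n\bF\circ T^n$ is continuous, and $|V|\le C$. The field $p_*=-(BB^T)^{-1}Bb$ is bounded and Lipschitz. Varying $u$ in \eqref{bellman} along $\ker B(x)$ shows that $b(x)$ is orthogonal to this kernel. Thus $b+B^Tp_*=0$, and \eqref{Dconc} gives
\begin{equation}\label{Dstar}
D(x,u,p_*(x))\le-\kappa|u-\phi_i(x)|^2.
\end{equation}
Taking $u=\phi_i(x)+h^{-1}B^T(BB^T)^{-1}\xi$ in \eqref{bellman}, with $\xi\in\R^d$ small, we get
\begin{equation}\label{touch}
\beta\bigl(V(Tx+\xi)-V(Tx)\bigr)\le p_*(x)\cdot\xi+C|\xi|^2/h.
\end{equation}

Since $hL\le1/2$, the map $T$ is bi-Lipschitz from $X$ onto an open set. By \eqref{touch}, the upper right Dini derivative of $\beta V$ in a direction $\xi$ is bounded, at every point of $T(X)$, by the continuous function $(p_*\circ T^{-1})\cdot\xi$. Integrating along short segments in both directions, we see that $V$ is $C^1$ on $T(X)$, with $\beta\nabla V(Tx)=p_*(x)$. Hence $V=h\bF+\beta V\circ T$ is locally Lipschitz on $X$ and satisfies \eqref{adjoint}. It follows that
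$$
|\nabla V-p_*|\le Ch\quad\hbox{almost everywhere in }X.
$$
In particular, $\Lip(V)\le C$.

Fix a trajectory and a time $t_1$. The points $x(t)_\theta$, with $t\le t_1$ and $0\le\theta\le1$, form a compact subset of $X$. Near this set let $v$ be the mollification of $V$ at a small scale $\delta\le h$. Along the trajectory, the functions in \eqref{defs} satisfy
$$
p=p_*+O(h),\qquad q=\tfrac12p_*+O(h),\qquad a=\rho V-\tfrac12p_*\cdot\bG+O(h),
$$
and $r\to0$ uniformly as $\delta\to0$. We integrate \eqref{identity} against $e^{-\rho t}$ on $[0,t_1]$, let $\delta\to0$, and then let $t_1\to\infty$. With $A=\rho h(\rho V-\frac12p_*\cdot\bG)$ and $Q=\frac h2p_*$, the result is
$$
W_i(u,\phi_{-i},x_0)=\tilde V(x_0)+\mathcal I[x]+\int_0^\infty e^{-\rho t}\bigl(D(x,u,p_*(x))+O(h^2+h\omega)\bigr)dt.
$$
The last integral is $O(h^2)$ for the equilibrium trajectory. By \eqref{Dstar}, for any other trajectory it is at most $Ch^2-\frac\kappa2\int_0^\infty e^{-\rho t}\omega^2\,dt$. Proposition~\ref{pr:stability}, with $\alpha=1$, $\eta=Ch$ and $\nu=0$, completes the proof.
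\end{proof}

\section{Fully discrete case}

Let $X$ be a compact convex polyhedron, with a shape-regular triangulation of mesh size $k\le1$ and nodes $x^j$. Constants may now depend on the shape regularity. Let $I_k$ denote piecewise affine interpolation. We use the standard bounds
\begin{equation}\label{interp}
|w-I_kw|\le Ck^2\Lip(\nabla w),\qquad \Lip(w-I_kw)\le Ck\Lip(\nabla w),
\end{equation}
which hold on each simplex and on $X$.

\begin{definition}
A continuous piecewise affine profile $\phi$ is a fully discrete equilibrium if there are continuous piecewise affine functions $V_{1,h,k},\dots,V_{N,h,k}$ that satisfy \eqref{bellman} at every node, the maxima being attained by $\phi$.
\end{definition}

This is the scheme of \cite[Section 4]{FGN}, and \eqref{lip} amounts to a bound on the constant $L_d$ used there. We call the mesh \emph{uniform} if it is part of a triangulation of $\R^d$ that is invariant under the translation between any two nodes. Throughout this section $\gamma$ corresponds to $\alpha=1$.

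\begin{theorem}\label{th:fully}
Assume H1--H3. Let $\phi$ be a fully discrete equilibrium satisfying \eqref{lip} and \eqref{flow}, and suppose that $V_{i,h,k}=I_kv$ for a function $v$, which may depend on $h$ and $k$.
\begin{enumerate}
\item[(i)] If $\|v\|_{1,1}\le\Lambda$, then $\displaystyle\epsilon_i(\phi)\le C\Bigl(h^{2/(2-\gamma)}+\frac{k^2}{h+k}\Bigr)$.
\item[(ii)] If the mesh is uniform and $\|v\|_{2,1}\le\Lambda$ on $\R^d$, then $\epsilon_i(\phi)\le C(h+k)^{2/(2-\gamma)}$.
\end{enumerate}
For $\lambda<\rho$ these bounds are $C(h^2+k^2/(h+k))$ and $C(h^2+k^2)$.
\end{theorem}

\begin{proof}
We check the conditions of Proposition~\ref{pr:verification}, beginning with \eqref{condD}. By \eqref{interp}, the function $z\mapsto\beta I_kv(z)-p(x^j)\cdot z$ has Lipschitz constant $C(h+k)$ within distance $h\sup|g|$ of $x^j$. The Bellman equation at $x^j$ therefore gives
$$
D(x^j,u,p(x^j))\le C(h+k)|u-\phi_i(x^j)|,\qquad u\in\U_i.
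$$
Put $m=b+B^Tp$, which satisfies $\Lip(m)\le C$. Differentiating along the segment from $\phi_i(x^j)$ to $u$, we obtain
$$
m(x^j)\cdot(u-\phi_i(x^j))\le C(h+k)|u-\phi_i(x^j)|.
$$
With a larger constant, $m(x^j)$ can be replaced here by $m(x)$, for any $x$ in a simplex with vertex $x^j$. We average over the vertices with the barycentric coordinates of $x$. Since $\phi_i$ is affine on the simplex,
$$
m(x)\cdot(u-\phi_i(x))\le C(h+k)\bigl(|u-\phi_i(x)|+k\bigr).
$$
By \eqref{Dconc}, condition \eqref{condD} holds with $\nu=C(h+k)^2$.

We turn to $r$. Let $Z=v-I_kv$. The Bellman equation gives
\begin{equation}\label{rnode}
r(x^j)=\frac\beta h\,Z\bigl(x^j+h\bG(x^j)\bigr).
\end{equation}
Since $Z(x^j)=0$, \eqref{interp} implies $|r(x^j)|\le C\min\{k,k^2/h\}$. The formula $r=\bF+p\cdot\bG-\rho v$ shows that $\Lip(r)\le C$. On each simplex $\phi$ is affine, so $\bF$ and $\bG$ are bounded in $C^{1,1}$ there, and \eqref{defs} gives $\Lip(\nabla r)\le C/h$ there. Consequently $|r-I_kr|\le C\min\{k,k^2/h\}$, and
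\begin{equation}\label{rsup}
|r|\le C\,\frac{k^2}{h+k}\quad\hbox{on }X.
\end{equation}
Proposition~\ref{pr:verification}, with $\eta=0$ and $\nu=C(h^2+k^2/(h+k))$, proves (i).

In case (ii), $p$ is also bounded in $C^{1,1}$ on each simplex. The same is then true of $r$, so $|r-I_kr|\le Ck^2$. Given two nodes, let $w=v(\cdot+x^j-x^l)-v$. Then $\Lip(\nabla w)\le C|x^j-x^l|$. Interpolation on the triangulation of $\R^d$ commutes with this translation. Hence, by \eqref{interp},
$$
|Z(x^j+\xi)-Z(x^l+\xi)|=|(w-I_kw)(x^l+\xi)|\le Ck|x^j-x^l|\,|\xi|.
$$
We take $\xi=h\bG(x^j)$ and note that $|Z(x^l+\xi)-Z(Tx^l)|\le Ckh|x^j-x^l|$. Then \eqref{rnode} gives $|r(x^j)-r(x^l)|\le Ck|x^j-x^l|$. It follows that $|r(x)-r(x')|\le Ck|x-x'|+Ck^2$ on $X$. In view of \eqref{rsup}, Proposition~\ref{pr:verification} applies with $\eta=Ck$ and $\nu=C(h+k)^2$.
\end{proof}

For scalar games the hypothesis on the values can again be removed. No relation between $h$ and $k$ is required.

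\begin{theorem}\label{th:scalar}
Assume H1--H3, $d=m_i=1$ and $|B|\ge\sigma>0$, and let the nodes $x^0<\dots<x^J$ have constant spacing $k$. Let $\phi$ be a fully discrete equilibrium satisfying \eqref{lip} and \eqref{flow}, with $[\phi_i(x^j)-\sigma,\phi_i(x^j)+\sigma]\subset\U_i$ for all $j$. If $hL\le1/2$ and $(L+1)k\le\sigma^2$, then
$$
\epsilon_i(\phi)\le C(h+k)^{2/(2-\gamma)}.
$$
In particular, $\epsilon_i(\phi)\le C(h^2+k^2)$ if $\lambda<\rho$.
\end{theorem}

\begin{proof}
Let $V=V_{i,h,k}$ and $p_*=-b/B$. The function $p_*$ is bounded and Lipschitz, and \eqref{Dstar} holds. The points $z_j=Tx^j$ are increasing, with $|z_{j+1}-z_j-k|\le Lhk$. As in \eqref{touch},
\begin{equation}\label{touch2}
\beta\bigl(V(z_j+\xi)-V(z_j)\bigr)\le p_*(x^j)\xi+C\xi^2/h,\qquad|\xi|\le\sigma^2h.
\end{equation}
We claim that
\begin{equation}\label{slopes}
|V'-p_*|\le C(h+k)\quad\hbox{almost everywhere in }X.
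\end{equation}

Consider first a cell $[x^l,x^{l+1}]$ whose interior meets $[z_0,z_J]$, and let $s$ be the slope of $V$ on it. If the interior contains some $z_j$, then \eqref{touch2} gives $\beta s=p_*(x^j)$. Otherwise the cell lies in some $[z_j,z_{j+1}]$, and $0\le x^l-z_j\le Lhk<k$. If $z_j<x^l$, then $z_j$ is interior to the preceding cell, so $\beta V'=p_*(x^j)$ on $(z_j,x^l)$. Whether or not $z_j=x^l$, the choice $\xi=x^l-z_j+hk$ in \eqref{touch2} thus gives
$$
\bigl(\beta s-p_*(x^j)\bigr)hk\le Chk^2.
$$
The same argument to the left of $z_{j+1}$ gives $\beta s\ge p_*(x^{j+1})-Ck$. In all cases $x^j$ is within $C(h+k)$ of the cell, so \eqref{slopes} holds on $[z_0,z_J]$. For an arbitrary cell, the Bellman equations at its endpoints now give
$$
\frac{V(x^{j+1})-V(x^j)}{k}=h\,\frac{\bF(x^{j+1})-\bF(x^j)}{k}+\frac\beta k\int_{z_j}^{z_{j+1}}V'=p_*(x^j)+O(h+k).
$$
This proves \eqref{slopes}.

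Let $P$ be the piecewise affine function with
$$
P(x^j)=\beta\,\frac{V(z_j)-V(x^j)}{z_j-x^j}\quad\hbox{if }z_j\ne x^j,\qquad P(x^j)=p_*(x^j)\quad\hbox{otherwise}.
$$
By \eqref{slopes}, $|P-p_*|\le C(h+k)$, and so $|P'|\le C(h+k)/k$. The function $R=\bF+P\bG-\rho V$ vanishes at the nodes, by the Bellman equation. On each cell $\Lip(R')\le C(h+k)/k$. Hence $|R|\le Ck(h+k)$.

Let $v$ be a primitive of $P$, so that $\Lip(V-v)\le C(h+k)$. Integrating the derivative of $e^{-\rho t}v(x(t))$ along a trajectory, we get
$$
W_i(u,\phi_{-i},x_0)=v(x_0)+\int_0^\infty e^{-\rho t}\bigl(D(x,u,P(x))+A(x)\bigr)dt,
$$
where $A=R+\rho(V-v)$. By \eqref{Dlip} and \eqref{Dstar}, $D(x,u,P(x))\le C(h+k)^2-\frac\kappa2|u-\phi_i(x)|^2$. We conclude by Proposition~\ref{pr:stability}, with $Q=0$, $\eta=C(h+k)$ and $\nu=Ck(h+k)$.
\end{proof}

\section{Examples}

This section shows that the exponent of Theorem~\ref{th:main} is optimal, and that the spatial term in Theorem~\ref{th:fully}(i) is attained. In both examples $i=1$ and $f_2=0$, so every strategy of player 2 is a best response. The game is fixed, while the equilibrium depends on the discretization.

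\subsection{A discrete-time example}

Let $X=\R^3$, with state $(y,\tau,z)$. Player 1 chooses $u\in[-1,1]$, player 2 chooses $(w_0,w_1)\in[-\rho-2,\rho+2]^2$, and
\begin{equation}\label{ex1}
\dot y=u,\qquad\dot\tau=1,\qquad\dot z=w_1,\qquad f_1=w_0-u^2.
\end{equation}
Hypotheses H1--H3 hold. In this section, a bound in $C^{1,0}$ means a bound on a function and its gradient.

\begin{proposition}\label{pr:sharp}
Let $\rho,\lambda>0$, $\alpha\in[0,1]$ and $\gamma_0=\min\{\alpha,\rho/\lambda\}$. For all small $h$, the game \eqref{ex1} has a discrete-time equilibrium $\phi$ such that \eqref{lip}, \eqref{flow} and a $C^{1,\alpha}$ bound on $V_{1,h}$ hold uniformly in $h$, and
$$
\epsilon_1(\phi)\ge c\,h^{2/(2-\gamma_0)},
$$
with $c>0$ independent of $h$.
\end{proposition}

\begin{proof}
Given a bounded smooth function $V(\tau,z)$ and a feedback $w_1(y,\tau,z)$, put
$$
V_+=V(\tau+h,z+hw_1),\qquad w_0=\frac{V-\beta V_+}{h}=\rho V_+-\frac{V_+-V}{h}.
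$$
Since $V$ does not depend on $y$, the profile $\phi_1=0$, $\phi_2=(w_0,w_1)$ is a discrete-time equilibrium with $V_{1,h}=V$, provided that $\phi_2$ takes admissible values. From the origin,
\begin{equation}\label{expay}
W_1(u,\phi_2,0)=V(0,0)+\int_0^\infty e^{-\rho t}(R-u^2)\,dt,
\end{equation}
where $R=w_0+\partial_\tau V+w_1\partial_zV-\rho V$. We let $\ell=c_0h^{1/(2-\gamma_0)}$, with a small constant $c_0>0$ to be chosen.

\emph{The case $\gamma_0=\alpha$.} Put $\zeta=z-\sin\tau$ and
$$
V=\ell^{1+\alpha}\cos(\zeta/\ell),\qquad w_1=\cos\tau+\ell\sin(y/\ell).
$$
Then $V$ is bounded in $C^{1,\alpha}$. An Euler step changes $\zeta$ by $h\Delta$, where
$$
\Delta=w_1-\frac{\sin(\tau+h)-\sin\tau}{h}=\ell\sin(y/\ell)+\frac h2\sin\tau+O(h^2).
$$
The function $\Delta$ is uniformly Lipschitz, and it is $O(\ell)$ because $h=O(\ell)$. Therefore
$$
w_0=\rho V_++\ell^\alpha\Delta\int_0^1\sin\frac{\zeta+\theta h\Delta}{\ell}\,d\theta
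$$
is uniformly Lipschitz and tends to zero. In continuous time $\dot\zeta=\ell\sin(y/\ell)$. Thus $\Lip(\Phi_t)\le C(1+t)$, which gives \eqref{flow}, and
$$
R=\tfrac12h\ell^\alpha\sin\tau\,\sin(\zeta/\ell)+O(h\ell^{1+\alpha}).
$$

Along the equilibrium trajectory $\zeta=0$. Let player 1 deviate to the feedback $u=\mu(\pi\ell/2-y)$, truncated to $[-1,1]$. For small $h$ the truncation is inactive along the trajectory, and
$$
\frac{\zeta(t)}\ell=S_\mu(t):=\int_0^t\sin\Bigl(\frac\pi2(1-e^{-\mu s})\Bigr)ds.
$$
Since $S_\mu(t)\to t$ as $\mu\to\infty$, we can fix $\mu$ so that $I_\mu=\int_0^\infty e^{-\rho t}\sin t\,\sin S_\mu(t)\,dt>0$. By \eqref{expay}, the gain is at least
$$
\tfrac12I_\mu h\ell^\alpha-\tfrac18\mu\pi^2\ell^2-O(h\ell^{1+\alpha})
=h^{2/(2-\alpha)}\bigl(\tfrac12I_\mu c_0^\alpha-\tfrac18\mu\pi^2c_0^2-o(1)\bigr).
$$
A small $c_0$ gives the claim.

\emph{The case $\gamma_0=\rho/\lambda<\alpha$.} Take
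$$
V=\sin z,\qquad w_1=\max\bigl\{0,\min\{\lambda(z+y),\,1-z,\,1\}\bigr\}.
$$
Then $w_0=\rho V_+-w_1\int_0^1\cos(z+\theta hw_1)\,d\theta$ is admissible and uniformly Lipschitz. The function $w_1$ is $\lambda$-Lipschitz in $y$, and $w_1-\lambda z$ is nonincreasing in $z$. This gives \eqref{flow}. Along trajectories from the origin we have $0\le z\le z+hw_1\le1$, so
$$
R=\rho(V_+-V)+w_1\int_0^1\bigl(\cos z-\cos(z+\theta hw_1)\bigr)d\theta\ge\rho\cos(1)\,h\,\dot z\ge0.
$$
The equilibrium trajectory has $y=z=0$ and $R=0$. Let player 1 use $u=\ell$ on $[0,1]$ and $u=0$ afterwards. Then $z(1)=O(\ell)$. For $t\ge1$, the quantity $z+\ell$ grows at the exponential rate $\lambda$ until it reaches $s_0=1/(1+\lambda)$. This happens at a time $t_*\le1+\lambda^{-1}\log(s_0/\ell)$. The gain is therefore at least
$$
\rho\cos(1)\,h\,e^{-\rho t_*}(s_0-\ell)-\ell^2\ge c_1h\ell^{\rho/\lambda}-\ell^2,
$$
where $c_1>0$ does not depend on $c_0$. Again a small $c_0$ gives the claim.
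\end{proof}

\begin{remark}\label{rem:first}
Take $\alpha=0$ and $\rho$ large. We may then choose $\mu=1$, because $\sin t\,\sin S_1(t)$ is bounded, and positive for small $t>0$. We may also divide $V$ by $\rho$, which only divides $w_0$ and $R$ by $\rho$. For small $h$, the Lipschitz constants of the equilibrium and of the deviation are then bounded by an absolute constant. So all the hypotheses of \cite[Theorem 4]{FGN} hold for large $\rho$, and the order $h$ of that theorem is attained, even under H2 and H3. The control $\phi_1=0$ is interior, so the rank condition in Theorem~\ref{th:rank} cannot be omitted either.
\end{remark}

\subsection{A fully discrete example}

Let $X=[0,1]^3$, with state $(y,z_1,z_2)$, and let $\chi=(1-z_1)(1-z_2)$. Player 1 chooses $u\in[0,1]$, player 2 chooses $(w_0,w_1)\in[-1,1]\times[0,1]$, and
\begin{equation}\label{ex2}
\dot y=(1-y)u,\qquad\dot z_1=(1+w_1)\chi,\qquad\dot z_2=\chi,\qquad f_1=w_0-u^2.
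\end{equation}
Hypotheses H1--H3 hold. Let $k=n^{-2}$, with $n$ an integer, and let $h=k/3$. We triangulate $X$ by the planes on which one of $y$, $z_1$, $z_2$, $z_1+z_2$, $y-z_1$, $y+z_2$ belongs to $k\mathbb Z$. This is the Kuhn triangulation in the coordinates $(y,z_1,-z_2)$. It is uniform, with mesh size $\sqrt3\,k$.

\begin{proposition}\label{pr:sharpk}
Let $\rho\ge1$ and $\alpha\in\{0,1\}$. For all large $n$, the game \eqref{ex2} has a fully discrete equilibrium with the following properties. The constant $L_s$ is bounded by an absolute constant, $V_{1,h,k}$ interpolates a function uniformly bounded in $C^{1,\alpha}$, and a constant deviation of player 1 gains at least $c\,k^{1/(2-\alpha)}$, with $c>0$ independent of $n$.
\end{proposition}

\begin{proof}
Let $\ell=n_0k^{1/(2-\alpha)}$, where $n_0$ is a large integer to be fixed. Then $\ell$ is a multiple of $k$, and $k/\ell\le1/n_0$. Put
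$$
\zeta=z_1-z_2,\qquad v(\zeta)=-\rho^{-1}\ell^{1+\alpha}\cos(\zeta/\ell),\qquad w_1=\min\{y,\ell\}.
$$
The function $w_1$ is piecewise affine on the mesh, and $I_kv$ does not depend on $y$. At the end of an Euler step from a node, $I_kv$ gives weight $h\chi(1+w_1)/k$ to $v(\zeta+k)$, weight $h\chi/k$ to $v(\zeta-k)$, and the remaining weight to $v(\zeta)$. Let $w_0$ be the piecewise affine function with nodal values
$$
\rho v(\zeta)-\beta\chi\Bigl(\frac{v(\zeta+k)-2v(\zeta)+v(\zeta-k)}{k}+w_1\frac{v(\zeta+k)-v(\zeta)}{k}\Bigr).
$$
Since $k\ell^{\alpha-2}\le1$ and $0\le w_1\le\ell$, the Lipschitz constant of $w_0$ is bounded by an absolute constant, and $w_0\to0$ as $n\to\infty$. By construction, $\phi_1=0$, $\phi_2=(w_0,w_1)$ is a fully discrete equilibrium with $V_{1,h,k}=I_kv$.

In continuous time $\dot\zeta=\chi w_1$. Hence \eqref{expay} holds with $v$ in place of $V$ and $R=w_0+\chi w_1v'-\rho v$. Let $\delta=k\ell^{\alpha-1}/\rho=n_0^{\alpha-2}\ell/\rho$, so that $kv''=\delta\cos(\zeta/\ell)$. By Taylor's formula, at the nodes,
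$$
w_0=\rho v-\chi w_1v'-\delta\chi\cos(\zeta/\ell)+O\bigl(\delta(\ell+1/n_0)\bigr).
$$
The interpolation errors of the first three terms are $O(\delta k)$, $O(\delta\ell)$ and $O(\delta k/\ell)$, respectively. Therefore
$$
R=-\delta\bigl(\chi\cos(\zeta/\ell)+O(\ell+1/n_0)\bigr)\quad\hbox{on }X,
$$
with constants independent of $n_0$.

Start from the origin. For any control, $\chi\to(1+t)^{-2}$ as $n\to\infty$. The equilibrium has $\zeta=0$. The constant deviation $u=\ell$ has $y=1-e^{-\ell t}$, and so $\zeta/\ell\to S(t)=\int_0^t(1+s)^{-2}\min\{s,1\}\,ds$. Its gain is
$$
\delta\Bigl(\int_0^\infty e^{-\rho t}\,\frac{1-\cos S(t)}{(1+t)^2}\,dt+O(1/n_0)+o(1)\Bigr)-\frac{\ell^2}{\rho}.
$$
The integral is positive. We fix $n_0$ large, and note that $\ell^2=o(\delta)$ as $n\to\infty$.
\end{proof}

\begin{remark}
Let $\rho$ be large, so that $L<\rho$. For $\alpha=1$ the gap is at least $ck$. Thus the term $k^2/(h+k)$ in Theorem~\ref{th:fully}(i) is attained when $h=k/3$, and a $C^{1,1}$ bound does not suffice in part (ii). For $\alpha=0$ the hypotheses of \cite[Theorem 7]{FGN} hold, but the gain is at least $c\sqrt k$ rather than $O(h+k)$. The proof given there identifies the scheme with a deterministic game with interpolated data \cite[Theorem 5]{FGN}. That identification leaves out the numerical diffusion, which is the term $kv''$ above. None of our proofs uses it.
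\end{remark}

\section{Concluding remarks}

For strongly concave games, the first order error of the semi-Lagrangian scheme is nearly the same for the equilibrium and for every profitable deviation, provided that the discrete value function is regular enough. The Nash gap is then of order $h^{2/(2-\gamma)}$, with $\gamma=\min\{\alpha,\rho/\lambda\}$. For $\lambda>0$ this order is exact under the hypotheses of Theorem~\ref{th:main}, up to an arbitrarily small loss in the exponent when $\alpha\lambda=\rho$. For $C^{1,1}$ data and interior equilibria with a uniformly surjective control matrix, the regularity needed in discrete time follows from the Lipschitz bound on the feedbacks.

As in \cite{FGN}, the existence of discrete equilibria with a uniform Lipschitz constant is assumed and not proved. The same is true of the bounds on the values in Theorems~\ref{th:main} and~\ref{th:fully}. Our lower bounds use an indifferent opponent, and we do not know whether the exponents below two can be improved when every player satisfies H2.

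\end{document}
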